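# Resolution, Extended Frege and One Prophecy Variable: What Quantifier-Free Symbolic Execution Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** When symbolic execution fails to scale, one can change the strategy, add ghost state, or rewrite the code. We determine how far this can go for the calculus of Lindner et al., with quantifier-free expressions over memories and words of arbitrary width. We measure proof size, not solver time.

Consider a total search task whose answers are checked by a small quantifier-free formula, and allow arbitrary word operations. The smallest proof for *any* program solving the task is polynomially related to the resolution width of the task. In particular, every program that finds the end of a doubly linked list, or a broken link, among $N$ nodes needs a proof of size $\Omega(N)$.

We then keep the inference rules and allow one prophecy variable in the final transfer to a contract. The smallest proof becomes polynomially related to the *logarithm of the Extended Frege size* of the task.

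The main step needs no new word operations and applies to all programs and contracts that do not compare whole memories. It takes a first-order proof about a program's execution, with induction, recursive definitions and arbitrary quantification over words. In polynomial time it produces a quantifier-free symbolic execution of the program with ghost code and one prophecy variable.

## 1 Introduction

Machine code has no types and no block structure, and it works on a flat memory. Tools that verify it often execute the code on symbolic inputs and pass the resulting conditions to an SMT solver. Lindner et al. [14] condensed this method into ten inference rules and proved them sound in HOL4. They used the rules to certify functional contracts and execution time bounds of real binaries. The rules cover the usual remedies for path explosion, including merging states, forgetting values and reusing summaries.

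Soundness does not tell us how far the method can scale. When a proof grows too large, an engineer may look for a better strategy, add ghost state, or rewrite the routine for the verifier. A lower bound for one program leaves the last option open. We therefore ask a question about the specification: *how large is the smallest proof for any program that meets it?*

We answer this for search tasks with locally checkable answers. A derivation, however cleverly it reuses summaries, can keep track of only a few memory cells at a time. Its strength is that of narrow resolution. This rules out short proofs for every implementation of a simple list traversal.

The limit can be removed without changing the rules. A symbolic execution holds for all values of its input symbols, so the transfer to a contract may choose one such value after seeing the final state. With this one prophecy variable and ghost code, quantifier-free symbolic execution polynomially simulates first-order reasoning about the execution, including induction.

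All results concern quantifier-free path conditions, as in the BIR instance of [14]. The abstract theory of [14] also admits quantified ones, to which our lower bounds do not apply. Word widths may grow with the problem, and a side condition costs only its size.

Our contributions are as follows.

1. We characterize the proof sizes and certified time bounds achievable for a search task, over all implementations, by a Prover–Adversary game (Theorem 1). The lower bound allows arbitrary word operations, and the matching upper bound uses them.
2. We translate first-order proofs about executions into quantifier-free derivations with ghost code and one prophecy variable, in polynomial time (Theorem 2). Quantifiers range over words, and the program and contract may not compare whole memories.
3. With arbitrary word operations, we show that prophecy has the strength of exponentially long Extended Frege proofs on search tasks, and no more (Theorem 3).
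4. For list traversal, we obtain exponential gaps in proof size and in certified execution time (Theorem 4).

## 2 Background

### 2.1 Programs and tasks

We use a BIR-like language with arbitrary widths. A *word* is a bit-vector. Booleans are words of width 1, and tuples of words are concatenated. A *memory* is a total map from words of one width to words of another.

*Expressions* are built from variables, word constants, unary and binary word operations, conditionals $\mathsf{ite}$ and equality at every sort, loads $\mathsf{ld}$, stores $\mathsf{st}$, and constant memories $\mathsf K(v)$ for word constants $v$. They are stored as DAGs. The size $|e|$ is the sum of the widths of the nodes of $e$, where a memory node counts its address width plus its cell width.

The *standard* operations are the usual bit-vector operations. With *unrestricted* operations, every function on words is available. Arithmetic in assertions is done at a width that excludes overflow.

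A program $p$ has a finite label set $L$, an entry $l_0\in L$, and two labels $\mathsf{exit},\mathsf{fail}\notin L$. Each $l\in L$ carries a block, which consists of a parallel assignment $\vec x:=\vec e_l$ and a jump expression $j_l$ with values in $L\cup\{\mathsf{exit},\mathsf{fail}\}$. A transition executes one block. The contract $\{P\}\,p\,\{Q\}$ says that every execution from $l_0$ satisfying $P$ reaches $\mathsf{exit}$ satisfying $Q$.

**Definition 1.** A *task* consists of a number $N$ and a formula $\mathit{Sol}(I,r)$ in a memory variable $I$ and a word variable $r$, such that:

- $I$ is the only subexpression of memory sort, and it occurs only in loads;
- $I$ has at least $3N$ addresses, and $\mathit{Sol}$ depends only on $r$ and the cells below $N$;
- for every $I$, some $r$ satisfies $\mathit{Sol}(I,r)$.

An *implementation* is any program that never assigns $I$ and satisfies $\{\mathit{true}\}\,p\,\{\mathit{Sol}\}$. It may use any other words and memories, and it may copy $I$.

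For execution time we use a cycle counter, as in [14]. A *$T$-timed implementation* also never assigns $I$. Each of its blocks increases a variable $c$ by at least one, saturating at a maximum larger than $T$. Its contract is $\{c=0\}\,p\,\{\mathit{Sol}\wedge c\le T\}$.

A task has an unsatisfiable CNF $F_{\mathit{Sol}}$, whose variables are the bits of the first $N$ cells. Set the other cells to zero. Each evaluation in which $\mathit{Sol}$ is true contributes one clause, saying that the cells below $N$ loaded in that evaluation do not all have the values that were read. There are $2^{O(|\mathit{Sol}|)}$ clauses, each with at most $|\mathit{Sol}|$ literals.

### 2.2 Running example

Let each cell hold a list node with fields $\mathit{next}$ and $\mathit{prev}$ of $O(\log N)$ bits and a field $\mathit{key}$ of $w$ bits. Node 0 is the head. A node $x<N$ is *live* if $x=0$ or $\mathit{key}(x)\ne0$. It has a *good link* if $y=\mathit{next}(x)$ satisfies $0<y<N$, $y$ is live, and $\mathit{prev}(y)=x$.

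The task **Tail** asks for a live node without a good link. In a well-formed list this is the last node. In the task **SortedTail**, a good link must also satisfy $\mathit{key}(y)>\mathit{key}(x)$, as in a timer queue. Both tasks are solved by the program

```
walk:  r := 0;  while r has a good link:  r := next(r)
```

No node is visited twice, so `walk` takes at most $N+1$ transitions.

### 2.3 Challenges and approach

**Memory snapshots.** A derivation may keep old memories as symbols and compare them. One such equality constrains every cell, so it is not evident that a small derivation knows only a few cells. We construct a map on memories that changes an unwatched input cell while preserving every expression in use.

**Many instances.** A first-order argument uses facts about exponentially many cells and times. We let ghost code tabulate everything that the argument mentions. The ghost code then computes one instance of one fact that would have to be false if the contract failed. Prophecy lets the derivation watch that instance from the start.

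## 3 Symbolic Execution

### 3.1 Progress structures and inference rules

A symbolic state $\bar s=(l,\delta,\phi)$ has a label, a store mapping variables to expressions over symbols, and a path condition $\mathit{path}(\bar s)=\phi$. We write $\delta(e)$ for $e$ with the store substituted, and $\Lambda$ for the set of symbols of an object. An interpretation $H$ gives values to all symbols, and $H(\bar s)$ is the resulting concrete state.

The set $\mathit{symsem}(l,\delta,\phi)$ contains, for each label $l'$, the state
$$(l',\ \vec x\mapsto\delta(\vec e_l),\ \phi\wedge\delta(j_l)=l').$$

A *progress structure* $J=(\bar s\rightsquigarrow\Pi)$ has a source and a finite set of targets. Its free symbols are $\mathit{fs}(J)=\Lambda(\Pi)\setminus\Lambda(\bar s)$. The rules of [14] are listed below, with the label set fixed to $L$. Every rule except the first has a premise $J=(\bar s\rightsquigarrow\Pi)$, and $\bar t=(l,\delta,\phi)$ denotes one of its targets.

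| Rule | Effect | Side condition |
|---|---|---|
| symbstep | derives $\bar s\rightsquigarrow\mathit{symsem}(\bar s)$ | the label of $\bar s$ is in $L$ |
| case | replaces $\bar t$ by $(l,\delta,\phi\wedge\psi)$ and $(l,\delta,\phi\wedge\neg\psi)$ | none |
| infeasible | deletes $\bar t$ | $\models\neg\phi$ |
| rename | applies $[\alpha'/\alpha]$ to $J$ | $\alpha'\notin\Lambda(J)$ |
| freesymb_rename | applies $[\alpha'/\alpha]$ to $\bar t$ | $\alpha\notin\Lambda(\bar s)$; $\alpha'\notin\Lambda(\bar s)\cup\Lambda(\bar t)$ |
| subst | applies $[v/\alpha]$ to $J$ | $\alpha\in\Lambda(\bar s)$; $\Lambda(v)\cap\mathit{fs}(J)=\emptyset$ |
| simplify | replaces $\bar t$ by $(l,\delta[x\mapsto v'],\phi\wedge\alpha=v)$ | $\models\phi\wedge\alpha=v\Rightarrow\delta(x)=v'$; $\alpha\notin\Lambda(\bar s)\cup\Lambda(\bar t)$; $\Lambda(v)\subseteq\Lambda(\bar t)$ |
| consequence | strengthens the path condition of $\bar s$, giving $\bar s'$, and weakens that of $\bar t$ | $\Lambda(\bar s')\cap\mathit{fs}(J)=\emptyset$ |
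| transfer | replaces $\bar t$ by $(l,\delta,\phi\wedge\psi)$ | $\models\mathit{path}(\bar s)\Rightarrow\psi$; $\Lambda(\psi)\subseteq\Lambda(\mathit{path}(\bar s))$ |
| sequence | with $J'=(\bar s'\rightsquigarrow\Pi')$, derives $\bar s\rightsquigarrow(\Pi\setminus\{\bar s'\})\cup\Pi'$ | $\Lambda(\bar s)\cap\mathit{fs}(J')=\emptyset$ |

A derivation is a sequence of lines. A line may be used as a premise any number of times.

### 3.2 Certificates

Let $\delta_{\mathit{id}}$ map the variables to distinct symbols.

**Definition 2.** A *plain certificate* for $\{P\}\,p\,\{Q\}$ is a derivation of $(l_0,\delta_{\mathit{id}},\delta_{\mathit{id}}(P))\rightsquigarrow\Pi$ in which every $(l,\delta,\phi)\in\Pi$ has $l=\mathsf{exit}$ and passes the final check $\models\phi\Rightarrow\delta(Q)$. Its size is the total size of $p$, $P$, $Q$, the final checks, and the premises and conclusion of each inference.

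This is the transfer to contracts of [14, Theorem 2], with the precondition as path condition and all obligations left to the solver.

**Definition 3.** A *prophetic certificate* for $\{P\}\,p\,\{Q\}$ is a plain certificate for $\{P\}\,p\,\{k=z\Rightarrow Q\}$. Here $z$ is a word variable of $p$, and $k$ is a word variable that does not occur in $p$, $P$ or $Q$.

Prophetic certificates are sound. An execution from a state satisfying $P$ reaches $\mathsf{exit}$, and it does not depend on $k$. Repeating it with $k$ set to the final value of $z$ gives $Q$.

For ghost code we use monitors in the style of [7]. Let $\mathit{pc}$ be a new variable. Let $\mathsf{STEP}$ be the parallel assignment to $\mathit{pc}$ and the variables of $p$ that performs one transition if $\mathit{pc}\in L$ and does nothing otherwise. A *monitor* for $p$ is a program $p^*$ that changes these variables only by $\mathsf{STEP}$. Put
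$$P^\circ=(P\wedge\mathit{pc}=l_0),\qquad Q^\circ=(Q\wedge\mathit{pc}=\mathsf{exit}).$$
A monitor can only move along the execution of $p$. Hence $\{P^\circ\}\,p^*\,\{Q^\circ\}$ implies $\{P\}\,p\,\{Q\}$ for the unmodified program and its own cycle counter.

### 3.3 From annotations to derivations

An *annotation* assigns to each $l\in L$ a quantifier-free invariant $\mathit{Inv}_l$ and a rank $\rho_l$ of width $b$. It must satisfy $\models P\Rightarrow\mathit{Inv}_{l_0}$. Moreover, from a state satisfying $\mathit{Inv}_l$, block $l$ must do one of two things:

- reach $\mathsf{exit}$ satisfying $Q$;
- reach some $l'\in L$ satisfying $\mathit{Inv}_{l'}$, with a smaller rank.

The calculus has no loop rule, but repeated doubling, as in Savitch's theorem [22], replaces one.

**Lemma 1.** An annotation can be turned into a plain certificate in polynomial time.

*Proof.* Let $\alpha,\beta,\gamma$ be disjoint tuples of symbols, with one symbol per variable. Put
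$$E(\beta)=(\mathsf{exit},\beta,Q(\beta)),\qquad B^i_{l,l'}(\alpha,\beta)=\big(l',\ \beta,\ \mathit{Inv}_{l'}(\beta)\wedge\rho_{l'}(\beta)+2^i\le\rho_l(\alpha)\big).$$
For $0\le i\le b$ and $l\in L$ we derive
$$D^i_l:\quad (l,\alpha,\mathit{Inv}_l(\alpha))\rightsquigarrow\{E(\beta)\}\cup\{B^i_{l,l'}(\alpha,\beta):l'\in L\}.$$

For $i=0$, apply symbstep and delete the target at $\mathsf{fail}$ with infeasible. In each remaining target, simplify replaces the expression for each variable $x$ by the fresh symbol $\beta_x$. Then consequence weakens the path condition to the required one.

To obtain $D^{i+1}_l$, prepare a second premise for each $l'\in L$ as follows.

1. Rename $\alpha$ to $\gamma$ in $D^i_{l'}$.
2. Strengthen its source to $B^i_{l,l'}(\alpha,\gamma)$.
3. Use transfer to add $\rho_{l'}(\gamma)+2^i\le\rho_l(\alpha)$ to each target $B^i_{l',l''}(\gamma,\beta)$.
4. Weaken that target to $B^{i+1}_{l,l''}(\alpha,\beta)$.

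The free symbols are $\beta$ throughout, so the side conditions hold. Now rename $\beta$ to $\gamma$ in $D^i_l$, and compose it with each prepared premise by sequence. The only unwanted target is $E(\gamma)$, which freesymb_rename turns into $E(\beta)$.

All states $B^b_{l,l'}$ are infeasible. Delete them from $D^b_{l_0}$ and strengthen the source to $P(\alpha)$. We have used polynomially many inferences, each of polynomial size. ∎

### 3.4 Running a derivation

Both lower-bound arguments use a constructive form of soundness.

**Lemma 2.** Let $J=(\bar s\rightsquigarrow\Pi)$ be a line of a derivation, and let $H$ satisfy $\mathit{path}(\bar s)$. The procedure $\mathrm{Run}(J,H)$ below returns $\bar t\in\Pi$ and an interpretation $G$ such that:

1. $G$ satisfies $\mathit{path}(\bar t)$;
2. $G$ agrees with $H$ on $\Lambda(\bar s)$;
3. $H(\bar s)$ reaches $G(\bar t)$ in $n$ transitions, where $n\ge1$ is the number of calls on symbstep lines.

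*Proof.* For symbstep, return $G=H$ and the target that $H$ satisfies.

Every other rule calls $\mathrm{Run}(J_1,H_1)$ on its first premise and receives $(\bar t_1,G_1)$. Unless stated otherwise, $H_1=H$, $G=G_1$, and $\bar t$ is the image of $\bar t_1$ under the rule. Write $H\lhd_{J'}G$ for the interpretation that equals $G$ on $\mathit{fs}(J')$ and $H$ elsewhere.

**Rules case, infeasible and transfer.** If $\bar t_1$ is split, choose the half that $G$ satisfies. By (1), $\bar t_1$ is never a deleted target. A transferred condition holds under $H$, and by (2) also under $G$.

**Rule rename.** Take $H_1=H[\alpha\mapsto H(\alpha')]$ and $G=G_1[\alpha'\mapsto G_1(\alpha)]$. Since $\alpha'$ does not occur in the premise, (1) and (2) carry over.

**Rules freesymb_rename and simplify.** If $\bar t_1$ is the modified target, take $G=G_1[\alpha'\mapsto G_1(\alpha)]$ or $G=G_1[\alpha\mapsto G_1(v)]$, respectively. The updated symbol occurs neither in the source nor in $\bar t_1$, so (1) and (2) hold. For simplify, the side condition shows that the store keeps its value.

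**Rule subst.** Take $H_1=H[\alpha\mapsto H(v)]$ and $G=H\lhd_{J_1}G_1$. Neither $v$ nor the new source contains a symbol of $\mathit{fs}(J_1)$. This gives (2) and $G(v)=H(v)$. Thus $G[\alpha\mapsto G(v)]$ agrees with $G_1$ on $\Lambda(J_1)$, which gives (1).

**Rule consequence.** Take $G=H\lhd_{J_1}G_1$. It agrees with $G_1$ on $\Lambda(J_1)$, which gives (1). The side condition gives (2).

**Rule sequence.** If $\bar t_1$ is the source of the second premise $J_2$, compute $(\bar t,G_2)=\mathrm{Run}(J_2,G_1)$ and take $G=G_1\lhd_{J_2}G_2$. It agrees with $G_2$ on $\Lambda(J_2)$, and the side condition gives (2).

In every case the following holds.

> (†) The first recursive call starts in the concrete state $H(\bar s)$, a second call starts where the first ended, and the last call ends in $G(\bar t)$.

This gives (3). ∎

## 4 Plain Certificates

We use the Prover–Adversary game of [3, 20], with cells in place of Boolean variables. A *record* is a partial map from addresses below $N$ to cell values, and it is initially empty.

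In each round, Prover deletes any entries and names an unrecorded address. Adversary supplies a value, which is recorded. The value need not agree with deleted entries. Prover wins when the record *forces* some $r$, meaning that $\mathit{Sol}(X,r)$ holds for every memory $X$ consistent with the record. Prover uses $m$ cells if the record never has more than $m$ entries.

**Theorem 1.** Fix a task and allow unrestricted operations.

(a) If some implementation has a plain certificate of size $S$, then Prover wins with $5S$ cells. For a $T$-timed implementation, Prover does so within $5ST$ rounds.

(b) If Prover wins with $m$ cells within $d$ rounds, then some $(d+2)$-timed implementation has a plain certificate of size polynomial in $m$, $|\mathit{Sol}|$ and $\log d$.

### 4.1 Revising an input cell

A *frame* $(H,\mathcal E)$ consists of an interpretation and a set of expressions closed under subexpressions. We call these expressions *evaluated*. For a collection of frames, let $A$ be the set of addresses accessed by evaluated loads and stores at the sort of $I$.

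A memory of that sort is *padded* if its cells $N,\dots,2N-1$ hold 0 and its cells $2N,\dots,3N-1$ hold 1.

**Lemma 3.** Suppose that $|A|<N$, $X$ is padded, $y<N$ and $y\notin A$. For every cell value $u$ there is a map $f$ on values such that:

- $f$ fixes all words, and $f(X)=X[y\mapsto u]$;
- $(f\circ H)(e)=f(H(e))$ for every frame $(H,\mathcal E)$ and every $e\in\mathcal E$.

*Proof.* Call a memory of the sort of $I$ *near* if it agrees with $X$ outside $A\cup\{y\}$. Let $\pi$ exchange the values $X[y]$ and $u$. On a near memory, $f$ applies $\pi$ to cell $y$. It fixes all other values.

Nearness does not depend on cell $y$. So $f$ is an involution, and it preserves both equality and disequality. It commutes with conditionals.

For $a\in A$ we have $a\ne y$, and a store at $a$ does not affect nearness. Hence
$$\mathsf{ld}(f(Y),a)=\mathsf{ld}(Y,a),\qquad \mathsf{st}(f(Y),a,v)=f(\mathsf{st}(Y,a,v)).$$
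Since $|A|<N$, the padding of $X$ has both a 0 and a 1 outside $A\cup\{y\}$. So no constant memory is near, and $f$ fixes every $\mathsf K(v)$. The claim follows by induction on $e$. ∎

### 4.2 Proof of Theorem 1

**Part (a).** If $5S\ge N$, Prover queries all cells. So assume $5S<N$.

Prover chooses a padded memory $X$ and an interpretation that gives $I$ the value $X$ and satisfies the precondition. Prover then executes $\mathrm{Run}$ on the last line of the certificate, maintaining frames as follows.

A call uses at most four interpretations: $H$, $G_1$, $G$, and one of $H_1$ and $G_2$. As soon as one is defined, the call opens a frame for it. In that frame it evaluates all expressions in the premises and conclusion of its inference, subexpressions first. Only then does it use their values. When a call returns, its caller takes over the returned interpretation with the expressions of the premise already evaluated. The callee's frames are then closed.

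The record is always $X$ restricted to $A\cap[0,N)$, so closing a frame may delete entries. Suppose the next node to be evaluated is a load or store at the sort of $I$, with address $y<N$ outside $A$. Prover queries $y$, receives a value $u$, and takes $f$ from Lemma 3. Prover replaces $X$ by $f(X)$ and every open interpretation $H$ by $f\circ H$, and then evaluates the node. We call this a *revision*. It keeps $X$ padded.

The active calls belong to distinct lines. So at most $4S$ nodes are evaluated at any time, and Lemma 3 always applies.

A revision preserves the values of all evaluated word expressions. It also preserves all equations between values of symbols or evaluated expressions, even across frames. These include the equations that define one interpretation from others, such as $H_1=H[\alpha\mapsto H(v)]$.

The proofs of (1), (2) and (†) in Lemma 2 use only such facts and the side conditions, which hold under all interpretations. So these properties remain true. Property (3) may fail, but the following two consequences survive, by induction on calls using (†):

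- $G(\bar t)$ and $H(\bar s)$ have the same value of $I$;
- in the timed case, the counter has grown by at least $n$ or has saturated.

When the outermost call returns $(\bar t,G)$, Prover evaluates the final check of $\bar t$ under $G$. This takes at most $S$ further nodes. The check is valid, so $G(\bar t)$ satisfies the postcondition, and its value of $I$ is the current $X$.

Thus $\mathit{Sol}(X,r)$ holds for some $r$, and every cell below $N$ that this evaluation loads is recorded. Any memory consistent with the record, once its cells from $N$ onwards are replaced by those of $X$, gives the same evaluation. Since $\mathit{Sol}$ does not depend on those cells, the record forces $r$.

The record never has more than $5S$ entries. Each evaluated node costs at most one round. Every call is active during some symbstep call, so there are at most $4Sn+S$ rounds. In the timed case, $c\le T$ at the end gives $n\le T$.

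**Part (b).** Let $\mathit{val}(R)$ be the least number of rounds in which Prover can win with $m$ cells from record $R$, capped at $d+1$. The program keeps $R$ in a word and initializes it in its entry block.

It then loops on a single block. If $\mathit{val}(R)=0$, it sets $r$ to a forced answer and exits. Otherwise it plays an optimal round and obtains the answer by a load from $I$. All functions of $R$ used here are word operations.

The invariant says that the at most $m$ entries of $R$ agree with $I$, and that $c+\mathit{val}(R)\le d+1$. The rank is $\mathit{val}(R)$ in the loop and $d+1$ at the entry. Apply Lemma 1. ∎

**Corollary 1.** With unrestricted operations, the least size of a plain certificate, over all implementations of a task, is polynomially related to $|\mathit{Sol}|$ plus the resolution width of $F_{\mathit{Sol}}$.

*Proof.* A CNF with clauses of at most $q$ literals has a refutation of width $q$ exactly when Prover can falsify a clause in the Boolean game with $q+1$ recorded variables [3].

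A bit query can be simulated by a cell query, and a falsified clause forces an answer. Conversely, a cell query takes at most $|\mathit{Sol}|$ bit queries. Once an answer is forced, querying the cells that $\mathit{Sol}$ loads falsifies a clause.

Optimal play repeats no record, so we may take $\log d=O(m|\mathit{Sol}|)$. Now apply Theorem 1, omitting the counter in (b). ∎

By Lemma 1, the lower bounds also hold, with polynomial loss, for Floyd-style proofs with quantifier-free invariants and ranks. Such proofs may use any ghost words and ghost memories.

## 5 Prophetic Certificates

### 5.1 First-order proofs about executions

In this section, $p$, $P$ and $Q$ contain no equality between memories. We describe executions by function symbols, as in trace logic [12].

Fix a width $h\ge1$ for times and put $\omega=2^h-1$. Each word variable $x$, including $\mathit{pc}$, has a function symbol $\hat x(t)$. Each memory variable $M$ has a function symbol $\hat M(t,a)$.

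The *normal form* of a word expression is obtained by pushing loads through stores, conditionals and constant memories, until only variables are loaded from. With sharing, it has polynomial size. The term $e@t$ is the normal form of $e$ with each $x$ replaced by $\hat x(t)$ and each $\mathsf{ld}(M,\cdot)$ by $\hat M(t,\cdot)$.

Let $O$ consist of the word variables and one load $\mathsf{ld}(M,a_M)$ for each $M$, where $a_M$ is a logical variable. For $o\in O$, let $o'$ be $o$ with the right-hand sides of $\mathsf{STEP}$ substituted. The *execution axioms* are
$$\mathit{Init}:\ P^\circ@0,\qquad\quad \mathit{Next}(t,\vec a):\ t<\omega\Rightarrow\bigwedge_{o\in O}o@(t+1)=o'@t .$$

**Definition 4.** A *trace proof* of $\{P\}\,p\,\{Q\}$ is a sequence of first-order formulas over words that ends in $Q^\circ@\omega$. Each line is one of the following.

1. An execution axiom.
2. An instance of a propositional tautology, or a quantifier-free formula valid under all interpretations of the function symbols.
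3. A definition $g(u)=\tau$ of a new function symbol. The term $\tau$ uses only $u$, the execution symbols, previously defined symbols, and recursive calls of the form $\mathsf{ite}(\tau'<u,\,g(\tau'),\,0)$.
4. A quantifier axiom $\forall u\,\varphi\Rightarrow\varphi[\tau/u]$, with $\tau$ free for $u$.
5. An induction axiom $\forall u\,\big(\forall v\,(v<u\Rightarrow\varphi[v/u])\Rightarrow\varphi\big)\Rightarrow\forall u\,\varphi$, with $v$ fresh.
6. A consequence of earlier lines by modus ponens, or by passing from $\psi\Rightarrow\varphi$ to $\psi\Rightarrow\forall u\,\varphi$ with $u$ not free in $\psi$.

Existential quantifiers are abbreviations. Definitions can express sums, counts and reachability in memory.

Floyd–Hoare proofs are a special case. Take an annotation whose invariants may quantify over words, together with first-order proofs of its conditions in which memories are read as functions. Apply $@t$ to these proofs and use $\mathit{Next}$ to replace equals by equals. This gives the step of an induction on $t$ for
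$$Q^\circ@t\ \vee\ \bigvee_{l\in L}\big(\mathit{pc}=l\wedge\mathit{Inv}_l\wedge\rho_l+t<2^b\big)@t .$$
For $h=b+1$, only the first disjunct can hold at $\omega$.

**Theorem 2.** Let $p$, $P$ and $Q$ contain no equality between memories. From them and a trace proof of $\{P\}\,p\,\{Q\}$, one can compute in polynomial time a monitor $p^*$ for $p$ and a prophetic certificate for $\{P^\circ\}\,p^*\,\{Q^\circ\}$. The construction adds only standard operations.

The monitor uses exponential time and memory, but it is only executed symbolically. The prophecy variable has polynomial width.

### 5.2 Reducing a proof to one instance

We first remove quantifiers by least witnesses, as in the epsilon calculus [18]. The translation $\varphi\mapsto\varphi^*$ fixes atoms and commutes with connectives. For each formula $\theta=\forall u\,\varphi$ in the proof, with free variables $\vec v$, introduce a function symbol $\varepsilon_\theta$ and put
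$$\theta^*=\varphi^*[\varepsilon_\theta(\vec v)/u].$$
With sharing, this has polynomial size. The symbol $\varepsilon_\theta$ stands for the least counterexample, and its *witness axiom* is
$$W_\theta(u,\vec v):\quad\big(\theta^*\vee u<\varepsilon_\theta(\vec v)\big)\Rightarrow\varphi^* .$$

Let $\mathit{Ax}$ be the conjunction of the execution axioms, the definitions and the witness axioms. We rename their variables apart and concatenate them into a single argument.

**Lemma 4.** One can compute in polynomial time a closed term $\zeta$ such that $\mathit{Ax}(\zeta)\Rightarrow Q^\circ@\omega$ is valid under all interpretations of the function symbols.

*Proof.* A *free-variable proof* is a sequence of quantifier-free formulas $\lambda_0=\mathit{Ax},\lambda_1,\dots,\lambda_n$. Each line after the first is implied by a listed set of substitution instances of earlier lines. We first build such a proof containing the translation of every line of the trace proof.

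**Substitution.** For each substitution $\sigma=[\tau/u]$ in an axiom of kind 4 or 5, we derive $(\varphi\sigma)^*\Leftrightarrow\varphi^*\sigma$ by recursion on $\varphi$, with one line per subformula.

The only nontrivial case is $\chi=\forall y\,\xi$ with $u$ free in $\chi$. Let $a$ be the witness term of $\chi\sigma$, and let $a'$ be the witness term of $\chi$ with $\sigma$ applied. Then
$$(\chi\sigma)^*=(\xi\sigma)^*[a/y],\qquad \chi^*\sigma=\xi^*\sigma[a'/y].$$
The forward implication follows from $W_{\chi\sigma}$ and the equivalence for $\xi$, both at $y=a'$. The backward implication follows from $W_\chi\sigma$ and the equivalence for $\xi$, both at $y=a$.

**Lines of the trace proof.** Kinds 1–3 and modus ponens are immediate. A quantifier axiom follows from a witness axiom and the equivalence just derived. Generalization is the instance $u=\varepsilon_\theta(\vec v)$ of its premise.

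Write an induction axiom as $\forall u(\eta\Rightarrow\varphi)\Rightarrow\theta$, and let $e$ be the witness term of $\theta$. Instantiate $W_\theta$ at the witness term of $\eta$, with $u=e$ in that term. Together with the substitution equivalence, this gives $\eta^*[e/u]$. The witness axiom of the hypothesis $\forall u(\eta\Rightarrow\varphi)$, at $u=e$, now shows that the translated hypothesis implies $\varphi^*[e/u]$, which is $\theta^*$.

We thus have a free-variable proof of polynomial size with $\lambda_n=Q^\circ@\omega$.

**Choosing one instance.** For $i=n,\dots,0$, we define closed terms $\zeta_i$ for the variables of $\lambda_i$. Whenever a later line $j$ lists an instance $\lambda_i(\tau)$, call $\tau(\zeta_j)$ a *candidate* for $i$. Here variables that do not occur in $\lambda_j$ are set to zero. Using conditionals, let $\zeta_i$ be the first candidate that falsifies $\lambda_i$, or zero if there is none.

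Each listed instance adds one copy of $\tau$, one copy of $\lambda_i$ and one conditional to the DAG. The total size is therefore polynomial.

By construction, if $\lambda_i(\zeta_i)$ holds then $\lambda_i$ holds at every candidate. Hence, if $\lambda_i(\zeta_i)$ holds for all $i<j$, all instances listed for line $j$ hold at $\zeta_j$, and so does $\lambda_j$. By induction, $\lambda_0(\zeta_0)$ implies $\lambda_n$. Take $\zeta=\zeta_0$. ∎

### 5.3 Proof of Theorem 2

The monitor has one memory, called a *table*, for each function symbol. We read function applications as loads from these tables. The monitor runs in four phases:

1. For $t=0,\dots,\omega$, copy every word variable and every memory cell of $p$, and $\mathit{pc}$, into row $t$ of the tables $\hat x$ and $\hat M$. Then execute $\mathsf{STEP}$ if $t<\omega$.
2. For each definition $g(u)=\tau$ in order, and each $u$ in increasing order, store $\tau$ in $g(u)$.
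3. For each $\theta=\forall u\,\varphi$, shorter formulas first, and each $\vec v$ in increasing order, count $y$ up from 0 until $\varphi^*(y,\vec v)$ fails or $y$ is maximal. Store $y$ in $\varepsilon_\theta(\vec v)$.
4. Assign $z:=\zeta$ and exit.

Let $k$ be a new variable of the width of $z$. We give an annotation showing that
$$\mathit{Ax}(k)\ \wedge\ (Q^\circ@\omega\Rightarrow Q^\circ)\tag{$*$}$$
holds before phase 4. By Lemma 4, $k=z\Rightarrow Q^\circ$ then holds at the exit. Subscripts of $k$ denote the components that instantiate the variables of the axiom under discussion.

**Phase 1.** Instantiate the addresses $a_M$ in $O$ by their components of $k$. Consider the normal forms of $P^\circ$, $Q^\circ$, and all $o$ and $o'$ with $o\in O$. Let $\mathit{Row}$ be the conjunction of the following equations:

- $\hat x(t)=x$, for every word variable $x$;
- $\hat M(t,e)=\mathsf{ld}(M,e)$, for every load in these normal forms.

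By induction on expressions, $\mathit{Row}$ implies $e@t=e$ for each of the listed expressions.

While row $t$ is being copied, the invariant contains each equation of $\mathit{Row}$, guarded by the condition that its cell has already been copied. For the memory currently being copied, the guard says that $e$ is below the loop counter. Throughout the phase, the invariant also contains:

- (I1) $t=0\Rightarrow P^\circ$, and $t>0\Rightarrow\mathit{Init}$;
- (I2) $t=k_t+1\Rightarrow\bigwedge_{o\in O} o=o'@k_t$;
- (I3) $t>k_t+1\Rightarrow\mathit{Next}(k_t,k_{\vec a})$.

When their guards hold, these formulas read only the state of $p$ and rows below $t$. So copying preserves them.

When $\mathsf{STEP}$ is executed and $t$ is incremented, $\mathit{Row}$ holds. If the old $t$ is 0, $\mathit{Row}$ turns $P^\circ$ into $\mathit{Init}$. If it is $k_t$, the new value of $o$ is the old value of $o'$, which equals $o'@k_t$. If it is $k_t+1$, then $\mathit{Row}$ and (I2) give
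$$o@(k_t+1)=o=o'@k_t.$$
Hence (I1)–(I3) are preserved.

The phase ends with $t=\omega$ and $\mathit{Row}$. At that point $\mathit{Init}$ holds, and $Q^\circ@\omega$ is equivalent to $Q^\circ$. The instance of $\mathit{Next}$ is vacuous if $k_t=\omega$. It follows from (I2) and $\mathit{Row}$ if $k_t=\omega-1$, and from (I3) otherwise.

**Phase 2.** Each loop writes only its own table, so all facts established earlier remain invariant. The loop for $g$ has the additional invariant
$$k_u<u\Rightarrow g(k_u)=\tau(k_u).$$
It is preserved because $\tau(k_u)$ depends on $g$ only below $k_u$.

**Phase 3.** The loops for $\theta$ have the additional invariants
$$k_{\vec v}<\vec v\Rightarrow W_\theta(k_u,k_{\vec v}),\qquad k_{\vec v}=\vec v\wedge k_u<y\Rightarrow\varphi^*(k_u,\vec v),$$
the second in the inner loop only. The formula $\varphi^*$ does not mention $\varepsilon_\theta$, and $W_\theta(k_u,k_{\vec v})$ reads it only at $k_{\vec v}$. So only the store at $\vec v=k_{\vec v}$ needs checking.

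After that store, $k_u<\varepsilon_\theta(\vec v)$ implies $\varphi^*(k_u,\vec v)$ by the second invariant. If $\theta^*$ holds, then $\varphi^*(y,\vec v)$ holds, so $y$ is maximal and $k_u\le y$. Again $\varphi^*(k_u,\vec v)$ follows.

This establishes $(*)$ with quantifier-free invariants of polynomial size. The monitor is a sequence of counting loops nested to depth at most two. As a rank, concatenate the complements of the following: the position in this sequence, the outer counter, the position in the loop body, and the inner counter. Lemma 1 yields the certificate. ∎

## 6 Application: The Cost of Verifying a Task

Let $\ell$ be the least size of an Extended Frege refutation of $F_{\mathit{Sol}}$. Extended Frege and extended resolution simulate each other polynomially [8].

**Theorem 3.** With unrestricted operations, the least size of a prophetic certificate, over all implementations of a task, is polynomially related to $|\mathit{Sol}|+\log\ell$.

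*Proof.* **From refutations to certificates.** Take an extended resolution refutation of size polynomial in $\ell$, and number its variables and clauses by words. Word operations give the following data:

- the input bit or the definition belonging to each variable;
- the premises of each clause, and whether a given literal occurs in it;
- the literals of each initial or extension clause, and the answer $r$ behind each initial clause.

Let $p$ try all values of $r$ in order. In a trace proof, define by recursion the truth value of each propositional variable on the input $I$. Assume that $I$ has no solution. We show by induction on clause numbers that every clause contains a true literal.

For an initial clause, this follows from the failure of $\mathit{Sol}$ at its answer and at most $|\mathit{Sol}|$ instances of the definition. For an extension clause, it follows from one instance of the definition. For a resolvent, one of the true literals of its two premises belongs to it. Once these literals are named, each step is a valid quantifier-free formula.

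The empty clause gives a contradiction, so a solution exists. An induction on time shows that $p$ has either exited with a solution or rejected all values tried so far. This yields a trace proof of size polynomial in $|\mathit{Sol}|+\log\ell$.

Apply Theorem 2. Before invoking Lemma 1, prefix the monitor with $\mathit{pc}:=l_0$ and weaken its postcondition. The monitor is then itself an implementation with the required certificate.

**From certificates to refutations.** Let the certificate have size $S$. Call a circuit or an Extended Frege proof *short* if it has size $2^{S^{O(1)}}$. Represent words and memories by their bits, so that every expression is a short circuit.

First we show that every valid formula of size $S^{O(1)}$ has a short proof. Split into cases by the values of all its word nodes. For each memory equality with value false, also split by an address at which the two sides differ. There are $2^{S^{O(1)}}$ cases.

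Consider a case in which the formula is false and the word operations are respected. All addresses and conditions are now constants. What remains is one constraint for each memory sort and address $y$, involving only the cells at $y$ of the memory symbols. It says that:

- loads at $y$ return their stated values;
- the true equalities hold at $y$;
- the false equalities assigned to $y$ fail there.

These constraints have disjoint variables, so validity implies that one of them is unsatisfiable. It has $S^{O(1)}$ variables and is refuted by its truth table.

Next, unfold the derivation into a tree, which has at most $2^S$ leaves. The procedure $\mathrm{Run}$, restricted to the symbols of the certificate, becomes a short circuit. We prove Lemma 2 for this circuit node by node, expressing (3) with $2^S$ copies of $\mathsf{STEP}$.

At each node, split on the returned targets and step counts. The argument of Lemma 2 then uses only two kinds of facts. The first are the side conditions and the correctness of one symbolic step, which are valid formulas of size $S^{O(1)}$. The second say that copies of a circuit with equal inputs have equal outputs. Both kinds have short proofs, and the proof sizes add over the tree.

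Start the program with the variables of $F_{\mathit{Sol}}$ in the first $N$ cells of $I$, and zero everywhere else. Let $z^*$ be the value of $z$ after $2^S$ applications of $\mathsf{STEP}$. Its circuit does not read $k$. We may therefore use $z^*$ as the value of $k$ in the circuit for $\mathrm{Run}$.

The returned state is at $\mathsf{exit}$, where $\mathsf{STEP}$ does nothing, so it satisfies $k=z$. The final check now gives $\mathit{Sol}(I,r)$. Split on the values of the word nodes of $\mathit{Sol}$. Each case is either inconsistent or falsifies a clause of $F_{\mathit{Sol}}$. Hence $\ell\le2^{S^{O(1)}}$. ∎

In this model, a lower bound on prophetic certificates that is superpolynomial in $|\mathit{Sol}|$ and holds for all implementations would give a superpolynomial lower bound for Extended Frege. No such bound is known.

## 7 Application: Execution Time Bounds for List Traversal

**Theorem 4.** For the tasks of Sec. 2.2, the following hold.

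(a) Every plain certificate for every implementation of **Tail** has size $S\ge(N-4)/10$.

(b) Suppose a $T$-timed implementation of **SortedTail** has a plain certificate of size $S<(N-4)/10$. Then $T\ge(2^w-2)/(5S)$.

(c) For both tasks, the timed contract of `walk` with $T=N+1$ is proved by a monitor and a prophetic certificate of size polynomial in $\log N$ and $w$.

Parts (a) and (b) allow unrestricted operations. Part (c) uses only standard ones.

*Proof.* **Parts (a) and (b).** We use a standard path-extending adversary (compare [4]). Let the record have at most $m+2$ entries, where $2m+4<N$. Suppose that $y$ is queried in round $i$.

If $y=0$, or $y=\mathit{next}(x)$ for a recorded live node $x$, Adversary answers with a live node:

- its $\mathit{prev}$ field is $x$, or 0 for the head;
- its key is 1 for **Tail** and $i$ for **SortedTail**;
- its $\mathit{next}$ field is a node other than 0 and $y$ that is neither recorded nor the successor of a recorded live node.

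At most $2m+4$ nodes are excluded, so such a successor exists. In all other cases, Adversary answers with key 0.

This maintains two properties. Recorded live nodes have distinct successors in $[1,N)$. And if a live node and its successor are both recorded, the link is good. For **SortedTail**, the strategy works as long as $i<2^w$.

Suppose a record of at most $m$ entries forces $r$ after $d$ rounds. Then $r<N$. Let Adversary also answer the query $r$ and, if $r$ is live, the query $\mathit{next}(r)$, unless these are already recorded. The extended record shows that $r$ is not live or has a good link, which is a contradiction.

So Prover cannot win **Tail** with $m$ cells, and can win **SortedTail** only if $d+2\ge2^w$. Apply Theorem 1(a) with $m=5S$ and $d=5ST$.

**Part (c).** We give a trace proof. Take $h=O(\log N)$ with $\omega>N+1$, and a counter wider than $h$. Write $r_t$ for $\hat r(t)$, and call $t$ *active* if the program is at the loop at time $t$.

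Induction on $t$ shows that the input is unchanged, and that every $t\ge1$ satisfies one of two alternatives:

- all of $1,\dots,t$ are active, $r_t$ is live and $c=t$;
- the program has exited, $\mathit{Sol}$ holds, and $c=t'+1$ for some active $t'$.

We have $r_1=0$. For active $t>1$, we have $r_t\ne0$ and $\mathit{prev}(r_t)=r_{t-1}$. A second induction therefore shows that $r_{t'}\ne r_t$ whenever $t$ is active and $1\le t'<t$.

Define by recursion
$$V(t,y)=[\,r_t=y\vee V(t-1,y)\,],\qquad C(t,i)=C(t,i-1)+V(t,i-1),$$
with $V(0,y)=C(t,0)=0$. Induction on $t$ shows that $V(t,y)$ implies $y=r_{t'}$ for some $1\le t'\le t$. Hence $V(t-1,r_t)=0$ for active $t$.

Induction on $i\le N$ gives $C(t,i)\le i$ and, for active $t$,
$$C(t,i)\ge C(t-1,i)+[\,r_t<i\,].$$
A last induction gives $t\le C(t,N)\le N$ for active $t$. So $\omega$ is not active, and the postcondition holds with $c\le N+1$.

The number of lines does not depend on $N$ or $w$, and each line has size polynomial in $\log N$ and $w$. Apply Theorem 2. ∎

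Part (b) is nearly tight for small certificates. For **SortedTail**, annotate `walk` with the invariant that $r$ is live and $c\le\mathit{key}(r)+1$, and with the rank $2^w-\mathit{key}(r)$. Lemma 1 gives a plain certificate for $T=2^w+1$ of size polynomial in $\log N$ and $w$.

For a concrete instance, take $N=2^{20}$ nodes and 64-bit keys. The traversal needs about $10^6$ steps. No program for this task has a plain certificate of size $10^5$ that proves correctness together with a time bound below $3\cdot10^{13}$.

## 8 Related Work

The rules, progress structures and cycle counter come from Lindner et al. [14], who establish soundness and evaluate an implementation. Feldman et al. [9] prove lower bounds on the number of queries needed to *find* an invariant. Our bounds concern the *existence* of a small proof, and they range over all programs for a specification.

Prophecy variables are due to Abadi and Lamport [1], and the frozen form that we use follows McMillan [16]. Mann et al. [15] and Vick and McMillan [23] synthesize history and prophecy variables to obtain quantifier-free invariants. Mann et al. also translate their proofs into $\exists\forall$ invariants. Frenkel et al. [11] combine prophecy with forward and backward reasoning, and show that it can remove quantifier alternations. Theorem 2 goes from arbitrary trace proofs to quantifier-free ones, with a polynomial bound and a single prophecy. In return, it needs finite words and ghost loops, and it starts from a given proof.

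Tracking distinguished cells is the idea behind cell morphing [17]. Ghost code has been used to remove particular quantifiers, aggregates and recursive definitions [2, 19]. Our monitors follow Clochard et al. [7]. We know of no earlier polynomial simulation of full first-order reasoning by these means.

Theorem 1 is a program-logic counterpart of the witnessing theorem of Buss and Krajíček [6]. Its additional work lies in handling reused summaries, memory snapshots and memory equality. Evaluating a large proof and descending to a false axiom underlies the search problems for Extended Frege in [5, 13]. Fleming et al. [10] relate provable reductions between search problems to implicit proof systems. Razborov [21] showed that a width restriction can force resolution proofs far beyond their usual worst-case bounds, and Theorem 4(b) exhibits a similar effect for certified execution time.

## 9 Conclusion

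We determined the size of the smallest quantifier-free symbolic execution proof for a search task, over all implementations with unrestricted word operations. With the usual transfer to contracts, it is governed by resolution width, and list traversal is already hard. With one prophecy variable, it is governed by the logarithm of Extended Frege size. With ghost code, the same ten rules then polynomially simulate first-order proofs about executions.

The results bound the size of solver queries but not their difficulty. Finding small monitors automatically, and bounding the solver time that they need, remain open.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theor. Comput. Sci.* 82(2), 1991.
2. J. Amilon, Z. Esen, D. Gurov, C. Lidström, P. Rümmer. Automatic program instrumentation for automatic verification. CAV 2023.
3. A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. Syst. Sci.* 74(3), 2008.
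4. P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, T. Pitassi. The relative complexity of NP search problems. *J. Comput. Syst. Sci.* 57(1), 1998.
5. A. Beckmann, S. Buss. The NP search problems of Frege and extended Frege proofs. *ACM Trans. Comput. Log.* 18(2), 2017.
6. S. Buss, J. Krajíček. An application of Boolean complexity to separation problems in bounded arithmetic. *Proc. London Math. Soc.* 69, 1994.
7. M. Clochard, C. Marché, A. Paskevich. Deductive verification with ghost monitors. POPL 2020.
8. S. Cook, R. Reckhow. The relative efficiency of propositional proof systems. *J. Symb. Log.* 44(1), 1979.
9. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.
10. N. Fleming, S. Grosser, T. Pitassi, R. Robere. Provable reductions in TFNP. arXiv:2606.27931, 2026.
11. E. Frenkel, K. McMillan, O. Padon, S. Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. PLDI 2026.
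12. P. Georgiou, B. Gleiss, L. Kovács. Trace logic for inductive loop reasoning. FMCAD 2020.
13. L. Kołodziejczyk, P. Nguyen, N. Thapen. The provably total NP search problems of weak second order bounded arithmetic. *Ann. Pure Appl. Log.* 162(6), 2011.
14. A. Lindner, K. Palmskog, S. Constable, M. Dam, R. Guanciale, H. Nemati. Forward symbolic execution for trustworthy automation of binary code verification. VMCAI 2026. arXiv:2304.08848.
15. M. Mann, A. Irfan, A. Griggio, O. Padon, C. Barrett. Counterexample-guided prophecy for model checking modulo the theory of arrays. *Log. Methods Comput. Sci.* 18(3), 2022.
16. K. McMillan. Eager abstraction for symbolic model checking. CAV 2018.
17. D. Monniaux, L. Gonnord. Cell morphing: from array programs to array-free Horn clauses. SAS 2016.
18. G. Moser, R. Zach. The epsilon calculus and Herbrand complexity. *Studia Logica* 82(1), 2006.
19. A. Murali, C. Rivera, P. Madhusudan. Predictable verification using intrinsic definitions. PLDI 2024.
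20. P. Pudlák. Proofs as games. *Amer. Math. Monthly* 107(6), 2000.
21. A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM* 63(2), 2016.
22. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.
23. C. Vick, K. McMillan. Synthesizing history and prophecy variables for symbolic model checking. VMCAI 2023.
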